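# Minimax Regret up to a Constant on Every Finite Partial Order Using a Randomly Weighted Grenander Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction under log-loss against the distributions that are monotonic in a given partial order on a finite alphabet. For every such order on at least two symbols and every sequence length, we determine the minimax regret up to an absolute constant factor. It is the minimax redundancy plus the expected amount by which the Grenander estimator overfits an iid sample. One predictor attains this regret, up to an absolute constant, on all these orders. It evaluates Grenander estimators on randomly weighted data and can be implemented in randomized polynomial time in real arithmetic. With an extra additive term of order $\log(2n)$ at length $n$, the regret bounds extend to every class on a finite alphabet defined by bounds on ratios of probabilities. We also show that Kullback-Leibler covering numbers alone do not bound the regret on partial orders.

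**Keywords:** Minimax regret, universal prediction, monotonic distributions, partial orders, Grenander estimator

## 1. Introduction

Suppose all we know about a large alphabet is that certain symbols are at least as likely as certain others. How much does this help in predicting a sequence, and how should a predictor use it?

Tang (2022) arrives at this question through patterns. She bounds their regret by that of the monotonic distributions on $n$ totally ordered symbols. She then bounds the latter by $O(n^{1/3}\log^{4/3}n)$, using a Kullback-Leibler (KL) covering and the Grenander estimator. Her argument raises two broader questions. Coverings naturally control redundancy, so what else is needed to control regret? And can the regret be attained without averaging over an exponentially large covering? We answer both for every finite partial order.

Write $\hat R_n$ for the minimax regret and $\bar R_n$ for the minimax redundancy. Write $W_n$ for the largest expected log-likelihood ratio of the maximum likelihood estimator to the true distribution, on iid samples of size at most $n$. Sections 1.1 to 1.3 give the definitions. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ means equality up to absolute constant factors.

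**Theorem 1** *For the monotonic class of any partial order on a finite alphabet with at least two symbols, and for all $n\ge1$,*
$$\hat R_n\;\asymp\;\sum_{t=1}^n\frac{W_t}{t}\;\asymp\;\bar R_n+W_n. \tag{1}$$
*For any ratio class on a finite alphabet, (1) holds after $\log(2n)$ is added to each of the three quantities.*

**Theorem 2** *For any ratio class on a finite alphabet and any sequence $x^n$, the predictor of Definition 5 has expected regret at most $C(\hat R_n+\log 2n)$.*

*For the monotonic class of a partial order on $k\ge2$ symbols, the bound is $C\hat R_n$. In this case, given $n$ and $\eta\in(0,1)$, there is also a randomized predictor which, with probability at least $1-\eta$, has regret at most $C\hat R_n$ on all length $n$ sequences simultaneously. It uses $\mathrm{poly}(n,k,\log(1/\eta))$ real arithmetic operations and exponential random draws.*

The constants do not depend on the order, the alphabet size or $n$. For a regular model with $d$ parameters, the expected log-likelihood ratio tends to $d/2$, and summing $d/(2t)$ gives the familiar $\frac d2\log n$. Theorem 1 shows that this sum gives the order of the regret even when the alphabet is much larger than the sequence. The term $W_n$ cannot be removed: in Section 7 we construct orders with linear regret whose KL covering bound is an arbitrarily small multiple of $n$.

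### 1.1. Monotonic Classes and Ratio Classes

Let $\mathcal X$ be an alphabet of size $k$. Operations on vectors act coordinatewise, including the maximum $\vee$ and minimum $\wedge$. Let $\delta_x$ be the unit vector at $x$. For a vector $g$, put $g(S)=\sum_{x\in S}g(x)$, and for $g\ge0$ put $|g|=g(\mathcal X)$. Logarithms are natural and $0\log0=0$.

**Definition 3 (Ratio Class)** *Given a set $\mathcal E$ of ordered pairs of symbols and numbers $a_{xy}>0$, let*
$$\mathcal C=\{g\in[0,\infty)^{\mathcal X}: g(x)\le a_{xy}\,g(y)\text{ for all }(x,y)\in\mathcal E\}.$$
*When nonempty, $\mathcal P=\{P\in\mathcal C:|P|=1\}$ is called a ratio class.*

After deleting symbols that always have probability zero, we may assume that $\mathcal C$ contains a strictly positive vector. The cone $\mathcal C$ is convex and closed under $\vee$ and $\wedge$.

The *monotonic class* of a partial order is the ratio class with constraints $P(x)\le P(y)$ whenever $y$ precedes $x$. A total order gives Tang's class, and an order with no relations gives all distributions. Another example of a ratio class is the set of distributions whose logarithm is 1-Lipschitz in a given metric.

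### 1.2. Regret, Redundancy and Overfit

Let $P_{ML}(x^n)=\max_{P\in\mathcal P}P^{\otimes n}(x^n)$. A sequential predictor is equivalent to a distribution $Q$ on $\mathcal X^n$. Its regret on $x^n$ is $\log(P_{ML}(x^n)/Q(x^n))$.

**Definition 4** *The minimax regret, minimax redundancy and overfit of $\mathcal P$ are*
$$\hat R_n=\inf_Q\max_{x^n}\log\frac{P_{ML}(x^n)}{Q(x^n)},\qquad \bar R_n=\inf_Q\sup_{P\in\mathcal P}D(P^{\otimes n}\|Q),$$
$$W_n=\max_{1\le m\le n}\ \sup_{P\in\mathcal P}w_m(P),\qquad\text{where}\quad w_m(P)=\mathbb E_{X^m\sim P^{\otimes m}}\log\frac{P_{ML}(X^m)}{P^{\otimes m}(X^m)}.$$

Shtarkov (1987) showed that $\hat R_n=\log\sum_{x^n}P_{ML}(x^n)$. This is nondecreasing in $n$, so Jensen's inequality gives $W_n\le\hat R_n$. Since also $\bar R_n\le\hat R_n$,
$$\bar R_n+W_n\le2\hat R_n. \tag{2}$$

### 1.3. The Predictor

For a nonzero weight vector $v\ge0$, let $\hat P_v$ maximize $\langle v,\log P\rangle$ over $\mathcal P$. For a monotonic class, this is the estimator of Grenander (1956). It equals the isotonic least squares fit to $v/|v|$ (Robertson et al., 1988), which can be computed by minimum cuts in polynomially many arithmetic operations (Maxwell and Muckstadt, 1985; Spouge et al., 2003).

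**Definition 5** *Draw independent exponential variables $\omega_1,\omega_2,\dots$ of mean one. Having seen $x^{t-1}$, set*
$$v_{t-1}=\sum_{i<t}\omega_i\delta_{x_i},\qquad S_t(x)=\hat P_{v_{t-1}+\omega_t\delta_x}(x),\qquad Z_t=\sum_xS_t(x),$$
*and predict with $Q_t=S_t/Z_t$.*

Each step solves $k$ maximum likelihood problems. The predictor has no tuning parameter and does not need to know $n$.

### 1.4. Earlier Work

For total orders, regret and redundancy bounds are due to Shamir (2007) and Tang (2022). Hore et al. (2026) study online estimation of monotone densities on an interval. Drmota et al. (2020) give asymptotic expansions for constrained subsets of the simplex. Han et al. (2019) analyze isotonic regression on grids.

For general classes, regret has been bounded by entropies (Cesa-Bianchi and Lugosi, 2001; Bilodeau et al., 2020; Jia et al., 2025) and, under boundedness assumptions, by local Rademacher complexities (Grünwald and Mehta, 2019). The closest result to Theorem 1 is due to Mourtada (2023). He characterizes the regret of Gaussian location models, up to constants, by covering numbers and local Gaussian widths. The last expression in (1) is an analogue of his formula. In our setting, likelihood ratios are unbounded and most symbols may never appear, so the counts need not be close to Gaussian. We know of no earlier constant-factor characterization for general partial orders, and of no efficient predictor with such a guarantee.

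Our predictor combines two known ideas. Refitting with each candidate symbol and then normalizing comes from last-step minimax prediction and sequentially normalized maximum likelihood (Takimoto and Warmuth, 2000; Roos and Rissanen, 2008). Kotłowski et al. (2017) use such refitting for isotonic regression. Exponential weights come from the Bayesian and weighted likelihood bootstraps (Rubin, 1981; Newton and Raftery, 1994). Here they act as a perturbation of the leader (Kalai and Vempala, 2005; van Erven et al., 2014).

## 2. Overview of Proof

Section 3 introduces a Poisson version $\lambda(t)$ of $W_t$ and lists the properties of the Grenander estimator that we use. The most important is that the function $S_t$, although assembled from $k$ different fits, lies in $\mathcal C$.

Section 4 uses the same structure to show that a penalized likelihood ratio grows at least polynomially with the sample size. It follows that randomly reweighting an arbitrary sequence causes no more overfit, up to a constant, than iid sampling does. In Section 5 we deduce that step $t$ of the predictor costs at most $C\lambda(t)/t$. In Section 6 we bound the sum of these costs by $C(\bar R_n+W_n+\log2n)$, using a telescoping argument with Hellinger packings. Inequality (2) then closes the chain.

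## 3. Likelihood Ratios of Poisson Samples

For $v\ge0$, define
$$L_v(g)=\langle v,\log g\rangle-|g|,\qquad F(v)=\max_{g\in\mathcal C}L_v(g).$$
For nonzero $q\in\mathcal C$, let $H_q$ be the set of real functions $h$ on the support of $q$ such that $qe^h\in\mathcal C$. This set is defined by constraints $h(x)-h(y)\le b_{xy}$ with $b_{xy}\ge0$. It is therefore convex and closed under $\vee$, $\wedge$ and composition with nondecreasing 1-Lipschitz functions. It does not change when $q$ is rescaled.

**Lemma 6** *The function $L_v$ has a unique maximizer $G_v$ on $\mathcal C$, with the following properties.*

*(a) $|G_v|=|v|$, and $\hat P_v=G_v/|v|$ when $v\ne0$.*

*(b) Let $v\le v'$, and let $U\in\mathcal C$ be strictly positive with $G_v\le U$. Any maximizer $g$ of $L_{v'}$ on $\{g\in\mathcal C:g\le U\}$ satisfies $g\ge G_v$. In particular, $G_v\le G_{v'}$.*

*(c) $G_{v+u\delta_x}(y)\le G_{v+u\delta_y}(y)$ for all $x,y$ and $u>0$.*

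*(d) If $v=\sum_{i=1}^m\delta_{x_i}$ and $q=G_v$, there are probability vectors $\mu_1,\dots,\mu_m$ with sum $q$ such that $h(x_i)\le\langle\mu_i,h\rangle$ for all $i$ and all $h\in H_q$.*

The proof is in Appendix A. Part (d) plays the role that the local average property plays in Tang (2022).

Put $\psi(y)=e^y-1-y$. For $\nu\ge0$ supported in the support of $q$, let
$$J_\nu(h)=\langle\nu,h\rangle-\langle q,e^h-1\rangle=\langle\nu-q,h\rangle-\langle q,\psi(h)\rangle.$$
Then
$$F(\nu)-L_\nu(q)=\sup_{h\in H_q}J_\nu(h). \tag{3}$$
Indeed, $J_\nu(h)=L_\nu(qe^h)-L_\nu(q)$, and the value $F(\nu)$ is approached by $qe^h=(G_\nu\wedge cq)\vee(q/c)$ as $c\to\infty$.

Let $N_q$ be a vector of independent Poisson variables with mean vector $q$. Define
$$\Lambda(q)=\mathbb E\sup_{h\in H_q}J_{N_q}(h),\qquad\lambda(s)=\sup\{\Lambda(q):q\in\mathcal C,\ 0<|q|\le s\}.$$

**Lemma 7** *For integers $t\ge1$ and real $s>0$,*
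$$W_t/4\le\lambda(t)\le2W_t+1,\qquad\lambda(s)\le\lceil s/t\rceil\lambda(t).$$

**Proof** Write $q=sP$, and let $M$ be Poisson with mean $s$. By (3) and Lemma 6(a),
$$\Lambda(q)=\mathbb E\,w_M(P)+\mathbb E[M\log(M/s)],$$
where $w_0=0$. The last term is nonnegative and equals $s\,\mathbb E\log((M+1)/s)\le1$.

A sample average is the mean of its leave-one-out averages, so $w_m(P)/m$ is nonincreasing in $m$. Thus $w_M(P)\le(1+M/t)W_t$, which gives $\lambda(t)\le2W_t+1$. Taking $s=m/2$ with $m\le t$ gives
$$\Lambda(q)\ge\frac{w_m(P)}m\,\mathbb E[M1_{M\le m}]=\frac{w_m(P)}2\,\mathbb P(M\le m-1)\ge\frac{w_m(P)}4.$$
Finally, splitting $N_{jq}$ into $j$ independent copies of $N_q$ shows that $\Lambda(jq)\le j\Lambda(q)$ for integers $j\ge1$. ■

We also need a bounded version of $\Lambda$. Write $\|h\|_q^2=\langle q,h^2\rangle$. Let $\xi_q=N_q+2N'_q-3q$, where $N'_q$ is an independent copy of $N_q$. For $s,A,\tau>0$, set
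$$\Gamma_q(s,A,\tau)=\mathbb E\max_{h\in H_q,\ \|h\|_\infty\le\tau}\big[\langle\xi_{sq},h\rangle-A\|h\|_q^2\big].$$
The two jump sizes in $\xi$ will be needed in Lemma 9. By Jensen's inequality, adding independent centered noise can only increase an expected maximum of this kind. We call this step *adding noise*.

**Lemma 8** *Fix a nonzero $q\in\mathcal C$. The suprema below are over $h\in H_q$.*

*(a) For $\nu$ as in (3), $\sup J_\nu(h)\le2\sup_{h\ge-1}J_\nu(h)$.*

*(b) For $0<\pi\le\theta$,*
$$\mathbb E\sup_{h\ge0}\big[\langle N_{\pi q},h\rangle-\theta\langle q,e^h-1\rangle\big]\le\frac{\Lambda(\theta q)}{\lfloor\theta/\pi\rfloor}.$$

*(c) $\Gamma_q(1,A,\tau)\le3\max\{1,\tau,3/A\}\,\Lambda(q)$.*

**Proof** (a) Let $h'=h\vee(-1)$ and $h''=(h+1)\wedge0$. Then $h=h'+h''$ and $e^h-1=(e^{h'}-1)+e^{-1}(e^{h''}-1)$. Since $\langle\nu,h''\rangle\le0$, we have $J_\nu(h)\le J_\nu(h')+e^{-1}J_\nu(h'')$. Take suprema and rearrange.

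(b) Let $\Phi(w)\ge0$ be the supremum with $w\ge0$ in place of $N_{\pi q}$. For $h,h'\ge0$ we have $e^{h\vee h'}-1\le(e^h-1)+(e^{h'}-1)$. Testing with $h\vee h'$ therefore gives $\Phi(w+w')\ge\Phi(w)+\Phi(w')$. Hence
$$\lfloor\theta/\pi\rfloor\,\mathbb E\Phi(N_{\pi q})\le\mathbb E\Phi(N_{\theta q})\le\Lambda(\theta q).$$

(c) Put $\beta=\max\{1,\tau,3/A\}$ and $f=h/\beta\in H_q$. Since $\|f\|_\infty\le1$, we have $\psi(f)\le f^2$. Thus
$$\langle\xi_q,h\rangle-A\|h\|_q^2\le\beta\big[\langle\xi_q,f\rangle-3\|f\|_q^2\big]\le\beta\big[J_{N_q}(f)+2J_{N'_q}(f)\big].$$
Take suprema and expectations. ■

## 4. Growth of the Likelihood Ratio

**Lemma 9** *If $s\ge A\tau$ and $K\ge1$, then $\Gamma_q(s,A,\tau)\le K^{-1/13}\,\Gamma_q(Ks,A,\tau)$.*

**Proof** Work on the support of $q$. Let $\mathcal T=\{h\in H_q:\|h\|_\infty\le\tau\}$ and
$$\Phi(\xi)=\max_{h\in\mathcal T}\big[\langle\xi,h\rangle-A\|h\|_q^2\big].$$
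The maximizer $h_\xi$ is unique. Thus $\Phi$ is convex, Lipschitz and continuously differentiable, with gradient $h_\xi$. For $j=0,1,2$, define $h_j(x)=h_{\xi+j\delta_x}(x)$. Convexity gives $h_0\le h_1\le h_2$.

We first show that $h_1\in\mathcal T$. Let $f=h_{\xi+\delta_x}$ and $f'=h_{\xi+\delta_y}$, and suppose that $y$ belongs to $S=\{f>f'\}$. For small $\varepsilon>0$, the functions
$$f-\varepsilon1_S=(f\wedge f')\vee(f-\varepsilon),\qquad f'+\varepsilon1_S=(f\vee f')\wedge(f'+\varepsilon)$$
lie in $\mathcal T$. Optimality of $f$ and $f'$ gives
$$2A\langle q,f1_S\rangle\le(\xi+\delta_x)(S)\le(\xi+\delta_y)(S)\le2A\langle q,f'1_S\rangle,$$
contradicting the definition of $S$. Hence $h_1=\bigvee_xh_{\xi+\delta_x}\in\mathcal T$.

Now take $\xi=N+2N'-3sq$, where $N$ and $N'$ are independent copies of $N_{sq}$. Write $\Gamma(s)=\mathbb E\Phi(\xi)$ and $d_j=\mathbb E\langle q,h_j-h_0\rangle$. We use the Poisson identity
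$$\mathbb E[N(x)\phi(N)]=sq(x)\,\mathbb E\phi(N+\delta_x). \tag{4}$$
Applied to $N$ and $N'$, it gives
$$\Gamma(s)\le\mathbb E\langle\xi,h_0\rangle=s(d_1+2d_2).$$

Since $h_1\in\mathcal T$, optimality of $h_0$ gives $\langle\xi-2Aqh_0,h_1-h_0\rangle\le0$. As $h_1\ge h_0$, it follows that
$$\langle N,h_1-h_0\rangle\le(3s+2A\tau)\langle q,h_1-h_0\rangle.$$
By (4), the left side has mean $s(d_2-d_1)$. So $d_2\le6d_1$ when $s\ge A\tau$, and therefore $\Gamma(s)\le13sd_1$.

Finally, differentiating the Poisson probabilities and the centering gives
$$\Gamma'(s)=\sum_xq(x)\,\mathbb E\big[\Phi(\xi+\delta_x)+\Phi(\xi+2\delta_x)-2\Phi(\xi)-3h_0(x)\big].$$
By convexity, $\Phi(\xi+\delta_x)-\Phi(\xi)\ge h_0(x)$ and $\Phi(\xi+2\delta_x)-\Phi(\xi)\ge h_0(x)+h_1(x)$. Thus $\Gamma'(s)\ge d_1\ge\Gamma(s)/(13s)$, so $s^{-1/13}\Gamma(s)$ is nondecreasing on $[A\tau,\infty)$. ■

The next lemma passes from individual sequences to iid samples. Its layer decomposition of the weights is the one used in classical multiplier inequalities (Ledoux and Talagrand, 1991).

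**Lemma 10** *For any $x^m$ with $m\ge1$, let $v=\sum_i\delta_{x_i}$ and $v^*=\sum_i\frac12\omega_i^2\,\delta_{x_i}$. Then*
$$\mathbb EF(v^*)-F(v)\le C\lambda(m).$$

**Proof** Let $q=G_v$ and $\gamma_i=\omega_i^2/2$, so that $|q|=m$ and $\mathbb E\gamma_i=1$. Take the $\mu_i$ from Lemma 6(d) and put $\nu=\sum_i\gamma_i\mu_i$. We have $\mathbb EL_{v^*}(q)=F(v)$ and $J_{v^*}\le J_\nu$ on $H_q$. By (3) and Lemma 8(a),
$$\mathbb EF(v^*)-F(v)\le2\,\mathbb E\sup_{h\in H_q,\ h\ge-1}J_\nu(h). \tag{5}$$

Define
$$V(\pi,A)=\mathbb E\sup_{h\in H_q,\ h\ge-1}\big[\langle N_{\pi q}-\pi q,h\rangle-A\langle q,\psi(h)\rangle\big].$$
With $\pi_s=\mathbb P(\gamma_i>s)=e^{-\sqrt{2s}}$, we can write
$$\nu-q=\int_0^\infty\sum_i(1_{\gamma_i>s}-\pi_s)\mu_i\,ds.$$
Replacing each indicator by an independent Poisson variable $M_i$ of the same mean can only increase the expectation of a convex function. The same is true of then replacing $M_i\mu_i$ by the counts of $M_i$ draws from $\mu_i$. The resulting total counts have the law of $N_{\pi_sq}$. Dividing the penalty among the layers with density $(1+s)^{-2}$ gives
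$$\mathbb E\sup_{h\in H_q,\ h\ge-1}J_\nu(h)\le\int_0^\infty V\big(\pi_s,(1+s)^{-2}\big)\,ds. \tag{6}$$

The ratio $\psi(y)/y^2$ is increasing, with values $1/e$ at $-1$ and $1/2$ at $0$. Hence $\psi(\beta y)\le2\beta^2\psi(y)$ for $y\ge-1$ and $0\le\beta\le1$. Substituting $f=Ah/4$ shows that
$$V(\pi,A)\le(4/A)\,V(\pi,2)\qquad(0<A\le1). \tag{7}$$

It remains to bound $V(\pi,2)$ for $\pi\le1$. Let $\tau=\sqrt\pi$. Write $h=f+f_+-f_-$, where $f$ is $h$ clipped to $[-\tau,\tau]$ and $f_\pm=(\pm h-\tau)\vee0$. Pointwise,
$$2\psi(h)\ge2\psi(f)+2(e^\tau-1)(e^{f_+}-1)+2(1-e^{-\tau})f_-\ge\tfrac12f^2+\tau(e^{f_+}-1)+\tau f_-.$$
We bound the contributions of the three parts separately.

- The part $f_-$ contributes at most $(\pi-\tau)\langle q,f_-\rangle\le0$.
- The part $f_+\in H_q$ contributes at most $\lambda(m)/\lfloor1/\tau\rfloor\le2\tau\lambda(m)$, by Lemma 8(b).
- The part $f\in H_q$ contributes at most $\Gamma_q(\tau,\frac12,\tau)$, after adding noise. Lemmas 9 and 8(c) bound this by $18\tau^{1/13}\lambda(m)$.

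Thus $V(\pi,2)\le20\pi^{1/26}\lambda(m)$. The lemma follows from (5), (6) and (7), since $\int_0^\infty(1+s)^2e^{-\sqrt{2s}/26}\,ds$ is finite. ■

## 5. Regret of the Predictor

The normalizer $Z_t$ is a sum over all symbols, including those never seen. We bound it by the overfit plus a sum over observed symbols only.

**Lemma 11** *For $v\ge0$ and $u>0$, let $U(x)=G_{v+u\delta_x}(x)$ and $T=|v|+u$. Then $U\in\mathcal C$ and*
$$0\le T\log\frac{|U|}T\le4(1+u)\lambda(T)+2I,\qquad\text{where}\quad I=\Big\langle v,\log\frac U{G_v}\Big\rangle.$$

**Proof** By Lemma 6(c), $U=\bigvee_xG_{v+u\delta_x}$. Hence $U$ is a strictly positive element of $\mathcal C$, with $U\ge G_v$ and $Z:=|U|/T\ge1$.

Let $\sigma=T/(2+2u)$ and $q=\sigma U/|U|$. Draw $w=N_q$, and let $g$ maximize $L_{v+uw}$ over $\{g\in\mathcal C:g\le U\}$. If $w(x)>0$, Lemma 6(b) gives $g\ge G_{v+u\delta_x}$, so $g(x)=U(x)$. Taking $c=\sigma/\mathbb E|g|$, we obtain
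$$\lambda(T)\ge\Lambda(q)\ge\mathbb E[L_w(cg)-L_w(q)]=\sigma\log\frac{|U|}{\mathbb E|g|}. \tag{8}$$

The derivative of $L_{v+uw}$ at $g$ in the direction $G_v-g$ is nonpositive. Therefore
$$|g|-|v|\le\langle v+uw,1-G_v/g\rangle\le\langle v+uw,1-G_v/U\rangle.$$
Taking expectations and using $1-1/y\le\log y$ gives
$$\mathbb E|g|\le|v|+I+u\sigma\Big(1-\frac{|v|}{|U|}\Big).$$
Now $u\sigma\le T/2$, and $0\le1-|v|/|U|\le\log Z+u/T$. Hence $\mathbb E|g|/T\le1+I/T+\frac12\log Z$. Substituting in (8) yields
$$\log Z\le\frac{\lambda(T)}\sigma+\frac IT+\frac12\log Z,$$
which rearranges to the claim. ■

**Proposition 12** *For every $x^n$, the predictor of Definition 5 satisfies*
$$\log P_{ML}(x^n)-\sum_{t=1}^n\mathbb E\log Q_t(x_t)\le C\sum_{t=1}^n\frac{\lambda(t)}t.$$
*The right side also bounds $\hat R_n$.*

**Proof** Let $\Psi(v)=\max_{P\in\mathcal P}\langle v,\log P\rangle$. The function $u\mapsto\Psi(v+u\delta_x)$ is convex and continuous on $[0,\infty)$, with subgradient $\log\hat P_{v+u\delta_x}(x)$ at $u>0$. All logarithms below are integrable, because Lemma 6 gives
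$$uG_{\delta_x}(x)\le G_{v+u\delta_x}(x)\le|v|+u.$$
An exponential variable satisfies $\mathbb E[\phi(\omega)-\phi(0)]=\mathbb E\phi'(\omega)$. Hence $\mathbb E[\Psi(v_t)-\Psi(v_{t-1})]=\mathbb E\log S_t(x_t)$. Summing over $t$ and applying Jensen's inequality,
$$\sum_{t=1}^n\mathbb E\log S_t(x_t)=\mathbb E\Psi(v_n)\ge\log P_{ML}(x^n).$$
The expected regret is therefore at most $\sum_t\mathbb E\log Z_t$.

Fix $t$. Apply Lemma 11 with $v=v_{t-1}$ and $u=\omega_t$, so that $T=\omega_1+\dots+\omega_t$ and $|U|/T=Z_t$. The variable $Z_t$ depends only on $(\omega_1,\dots,\omega_t)/T$, which is independent of $T$. By Lemma 7,
$$t\,\mathbb E\log Z_t=\mathbb E[T\log Z_t]\le4\lambda(t)\,\mathbb E[(1+\omega_t)(1+T/t)]+2\,\mathbb EI\le20\lambda(t)+2\,\mathbb EI.$$

For $t=1$ we have $I=0$. Otherwise,
$$I=\sum_{i<t}\omega_i\big[\log G_{v+\omega_t\delta_{x_i}}(x_i)-\log G_v(x_i)\big].$$
Adding $\omega_t\delta_{x_i}$ to $v$ replaces $\omega_i$ by $\omega_i+\omega_t$, and
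$$\mathbb E[\omega_i\,\phi(\omega_i+\omega_t)]=\mathbb E[\tfrac12\omega_i^2\,\phi(\omega_i)].$$
With $v^*=\sum_{i<t}\frac12\omega_i^2\delta_{x_i}$, this gives
$$\mathbb EI=\mathbb E\langle v^*-v,\log G_v\rangle=\mathbb E[L_{v^*}(G_v)-F(v)]\le\mathbb EF(v^*)-F(\mathbb Ev)\le C\lambda(t).$$
The last two steps use the convexity of $F$ and Lemma 10. This proves the first claim.

By Jensen's inequality, the deterministic predictor that uses $\mathbb EQ_t$ at step $t$ obeys the same bound on every sequence. This proves the second claim. ■

## 6. Summing over Sample Sizes Using Hellinger Packings

Let $\mathcal K=\{\sqrt g:g\in\mathcal C,\ |g|\le1\}$. The constraints of $\mathcal C$ remain linear after taking square roots, so $\mathcal K$ is convex. Let $M(\varepsilon)$ be the largest size of a subset of $\mathcal K$ whose pairwise Euclidean distances exceed $\varepsilon$. Define
$$\mathsf H(m)=\inf_{\varepsilon>0}\big[\log M(\varepsilon)+m\varepsilon^2\big].$$
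This function is nonnegative and nondecreasing, and $\mathsf H(cm)\le c\,\mathsf H(m)$ for $c\ge1$. The following lemma is a form of the redundancy lower bound of Haussler and Opper (1997).

**Lemma 13** $\mathsf H(n)\le C(\bar R_n+\log2n)$.

**Proof** Suppose $P_1,\dots,P_M\in\mathcal P$ satisfy $\|\sqrt{P_i}-\sqrt{P_j}\|_2\ge\varepsilon$ for $i\ne j$, and that $M\le e^{n\varepsilon^2/2}$. Let $Q$ be the average of the $P_i^{\otimes n}$. Then
$$D(P_i^{\otimes n}\|Q)\ge-2\log\sum_{x^n}\sqrt{P_i^{\otimes n}(x^n)Q(x^n)}\ge-2\log\frac{1+Me^{-n\varepsilon^2/2}}{\sqrt M}.$$
This $Q$ minimizes the average of the divergences, so
$$\bar R_n\ge\log(M/4). \tag{9}$$

Take $M_0=\lfloor4e^{\bar R_n}\rfloor+1$, and define $\varepsilon$ by $n\varepsilon^2=2\log M_0$. By (9), fewer than $M_0$ balls of radius $\varepsilon$ cover $\{\sqrt P:P\in\mathcal P\}$. Discretizing the radial coordinate, we can cover $\mathcal K$ by at most $M_0(1+\sqrt n)$ balls of radius $2\varepsilon$. Thus $M(4\varepsilon)\le M_0(1+\sqrt n)$, and the claim follows. ■

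We will use the Poisson form of the inequality of Bousquet (2002). Let $Y=\max_f\langle N_p-p,f\rangle$, where $f$ ranges over a compact set on which $\|f\|_\infty\le b$ and $\|f\|_p^2\le\sigma^2$. The inequality states that for $\theta\ge0$,
$$\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le b^{-2}\psi(b\theta)(\sigma^2+2b\,\mathbb EY).$$
It follows from the iid version by taking $m$ draws, each equal to $x$ with probability $p(x)/m$ and to a dummy symbol otherwise, and letting $m\to\infty$. In particular,
$$\log\mathbb Ee^{\theta Y}\le3\theta\,\mathbb EY+\theta^2\sigma^2\qquad(0\le\theta\le1/b). \tag{10}$$

**Lemma 14** *There is an absolute constant $B\ge8$ such that for all $m\ge1$,*
$$\lambda(m)\le\tfrac12\lambda(Bm)+C\big[\mathsf H(Bm)-\mathsf H(m/B)+1\big].$$

**Proof** Set $K=432^{13}$, $\theta=1/(120K)$ and $B=96/\theta$. Let $\Delta\ge1$ be the quantity in brackets, and fix $q\in\mathcal C$ with $0<|q|\le m$.

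Apply Lemma 8(a), and split each $h\ge-1$ into $h'=h\wedge\log8$ and $h''=(h-\log8)\vee0$. Then $e^h-1=(e^{h'}-1)+8(e^{h''}-1)$ and $\psi(h')\ge(h')^2/3$. We add noise for $h'$ and use Lemma 8(b) for $h''$. Together with Lemma 9, this gives
$$\Lambda(q)\le2\Gamma_q(1,\tfrac13,3)+\tfrac14\Lambda(8q)\le\tfrac1{216}\Gamma_q(K,\tfrac13,3)+\tfrac14\lambda(Bm).$$
It therefore suffices to prove that
$$\Gamma_q(K,\tfrac13,3)\le54\lambda(Bm)+C\Delta. \tag{11}$$

Choose $\varepsilon$ with $\log M(\varepsilon)+2m\varepsilon^2\le\mathsf H(2m)+1$. Since $\mathsf H(m)\le\log M(\varepsilon)+m\varepsilon^2$, we have
$$m\varepsilon^2\le\Delta,\qquad\log M(\varepsilon)-\mathsf H(m/B)\le\Delta. \tag{12}$$
Put $r=4e^3\varepsilon\sqrt m$ and $\mathcal T=\{h\in H_q:\|h\|_\infty\le3\}$. Let $\mathcal N$ be a maximal subset of $\mathcal T$ with pairwise distances greater than $r$ in the norm $\|\cdot\|_q$. For $f\in\mathcal N$, define
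$$Y_f=\max\{\langle\xi_{Kq},h\rangle:h\in\mathcal T,\ \|h-f\|_q\le r\}.$$

*The mean of $Y_f$.* Replacing $h$ by $h-f$ inside the maximum leaves the mean unchanged. Let $q'=Kqe^{3+f}\in\mathcal C$. Then $Kq\le q'\le e^6Kq\le Bq$, and $h-f\in H_{q'}$. Adding noise and applying Lemma 8(c),
$$\mathbb EY_f\le\Gamma_{q'}(1,1,6)+e^6Kr^2\le18\lambda(Bm)+C\Delta. \tag{13}$$

*The maximum over $f$.* Apply (10) to $Y_f$, viewing $(N,N')$ as one Poisson vector and $(h,2h)$ as the test vector. We may take $b=6$ and $\sigma^2=10K(\|f\|_q^2+r^2)$. Every $h\in\mathcal T$ is within $r$ of some $f\in\mathcal N$, and then $\|h\|_q^2\ge\frac12\|f\|_q^2-r^2$. Consequently,
$$\begin{aligned}\Gamma_q(K,\tfrac13,3)&\le\frac1\theta\log\sum_{f\in\mathcal N}\mathbb E\exp\Big(\theta\big[Y_f-\tfrac16\|f\|_q^2+\tfrac13r^2\big]\Big)\\&\le3\max_f\mathbb EY_f+r^2+\frac1\theta\log\sum_{f\in\mathcal N}e^{-\theta\|f\|_q^2/12}.\end{aligned} \tag{14}$$

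*Counting the centers.* Let $\mathsf n(\rho)$ be the number of $f\in\mathcal N$ with $\|f\|_q\le\rho$. The points $z_f=\sqrt{qe^{f-3}/m}$ lie in $\mathcal K$ and satisfy
$$\frac{\|f-f'\|_q}{2e^3\sqrt m}\le\|z_f-z_{f'}\|_2\le\frac{\|f-f'\|_q}{2\sqrt m}.$$
Those counted by $\mathsf n(\rho)$ thus have pairwise distances in $(2\varepsilon,\rho/\sqrt m\,]$.

Suppose $\rho\ge r/2$. Form the midpoint of each such $z_f$ with each point of a largest $(2\rho/\sqrt m)$-packing of $\mathcal K$. These midpoints lie in $\mathcal K$ and are more than $\varepsilon$ apart. Hence $\mathsf n(\rho)\,M(2\rho/\sqrt m)\le M(\varepsilon)$. By the definition of $\mathsf H$, we also have $\log M(2\rho/\sqrt m)\ge\mathsf H(m/B)-4\rho^2/B$. With (12), these give
$$\mathsf n(\rho)\le\exp(\Delta+\theta\rho^2/24).$$
This bound also holds for $\rho<r/2$, where $\mathsf n(\rho)\le1$. Therefore
$$\sum_{f\in\mathcal N}e^{-\theta\|f\|_q^2/12}=\int_0^\infty\mathsf n\big(\sqrt{12y/\theta}\big)\,e^{-y}\,dy\le2e^\Delta.$$
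Substituting this and (13) into (14) proves (11). ■

**Proof of Theorem 1** Let $J=\lceil\log_Bn\rceil$, and sum Lemma 14 over $m=1,B,\dots,B^J$. The packing terms telescope, leaving
$$\sum_{j=0}^J\lambda(B^j)\le\lambda(B^{J+1})+C\big[\mathsf H(B^{J+1})+J+1\big].$$
Since $\lambda$ is nondecreasing and $B^{J+1}\le B^2n$, Lemmas 7 and 13 give
$$\sum_{t=1}^n\frac{\lambda(t)}t\le(1+\log B)\sum_{j=0}^J\lambda(B^j)\le C(W_n+\bar R_n+\log2n). \tag{15}$$
Combining Proposition 12, Lemma 7, (15) and (2), with a new constant at each step,
$$\hat R_n\le C\Big(\sum_{t=1}^n\frac{W_t}t+\log2n\Big)\le C(\bar R_n+W_n+\log2n)\le C(\hat R_n+\log2n).$$
This proves the statement for ratio classes.

Now consider a partial order with $k\ge2$. Let $a,b$ be the first two symbols of a linear extension. The class contains $(1-p)\delta_a+p\delta_b$ for every $p\in[0,\frac12]$. Taking $p=\frac12$ gives $W_t\ge W_1\ge\frac12\log2$. Taking $\lfloor n^{1/4}\rfloor$ evenly spaced values of $p$ in (9) gives $\bar R_n\ge\frac14\log n-C$. With (2), all three quantities in (1) are therefore at least $\log(2n)/C$, so the additive term can be dropped. ■

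**Proof of Theorem 2** The bound on expected regret follows from Proposition 12, (15) and (2). For partial orders, we have just seen that $\log2n\le C\hat R_n$.

For the last claim, draw $\lceil n^2k^2\log(nk^n/\eta)\rceil$ independent weight sequences in advance. Let $\widetilde Q_t$ be the average of the corresponding predictions. Apply Hoeffding's inequality and a union bound over the at most $nk^n$ pairs of a history and a next symbol. With probability at least $1-\eta$, every such pair satisfies
$$\widetilde Q_t(x)+\frac1{nk}\ge\mathbb EQ_t(x).$$
Predict with $(\widetilde Q_t+1/(nk))/(1+1/n)$. On this event, the total loss on any sequence exceeds that of the predictor $\mathbb EQ_t$ by at most $n\log(1+1/n)\le1$. This is absorbed in $C\hat R_n$. The computation consists of polynomially many isotonic regressions. ■

**Remark 15** *The constants produced by this proof are very large, and we have not tried to optimize them.*

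## 7. Divergence Covering Alone Does Not Bound Regret

Define the KL covering bound
$$\mathrm{Cov}_n=\inf_{\mathcal Q}\Big[\log|\mathcal Q|+n\sup_{P\in\mathcal P}\min_{Q\in\mathcal Q}D(P\|Q)\Big],$$
where $\mathcal Q$ ranges over finite sets of distributions and $|\mathcal Q|$ is the number of centers. Yang and Barron (1999) show that $\bar R_n\le\mathrm{Cov}_n$. Theorem 1 therefore gives $\hat R_n\le C(\mathrm{Cov}_n+W_n)$ on every finite partial order.

Tang's bound has no overfit term, but it requires each center to preserve the ties of the distributions it covers. Some such extra term or requirement is necessary.

**Proposition 16** *For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is a partial order on $O_\varepsilon(n)$ symbols whose monotonic class has $\mathrm{Cov}_n\le\varepsilon n$ and $\hat R_n\ge n\log(4/3)$.*

**Proof** Let $\ell\ge2$ be an integer to be chosen, and put $d=2\ell^2$ and $w=nd^\ell$. There is a union of $d$ perfect matchings between two sets of size $w$ in which any two subsets of size at least $w/\ell$, one on each side, are joined by an edge. Indeed, random matchings fail with probability at most $4^we^{-dw/\ell^2}<1$.

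Begin the order with a chain of $\ell w$ symbols. After the whole chain, place $\ell$ layers of size $w$. Order consecutive layers by these matchings, and take the transitive closure.

The symbols of any $x^n$, together with their predecessors, occupy at most $nd^\ell=w$ places in the layers. The uniform distribution on these places and the chain is monotonic. Thus $P_{ML}(x^n)\ge((\ell+1)w)^{-n}$. Since $k=2\ell w$, Shtarkov's formula gives
$$\hat R_n\ge n\log\frac{2\ell}{\ell+1}\ge n\log\frac43.$$

Now take $P\in\mathcal P$, and let $\bar P$ be obtained by averaging $P$ within each layer. On the layers, $f=\ell wP$ and $\bar f=\ell w\bar P$ take values in $[0,1]$. If a set $\{f>s\}$ fills at least a fraction $1/\ell$ of some layer, it fills more than a fraction $1-1/\ell$ of every earlier layer. Integrating over $s$ shows that the mean absolute difference between $f$ and $\bar f$ is at most $3/\ell$.

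The divergence $D(P\|\bar P)$ is the mean of $f\log f-\bar f\log\bar f$ over the layers. Since $y\log y$ is uniformly continuous on $[0,1]$, we can choose $\ell=\ell(\varepsilon)$ so that this divergence is always at most $\varepsilon/4$.

Let $\eta=\varepsilon/8$. Round $\bar P+\eta/k$ up to integer powers of $1+\eta$, and normalize. The result $Q$ satisfies $Q\ge\bar P/(1+\eta)^2$, so $D(P\|Q)\le\varepsilon/2$. The rounded vector is nonincreasing along the chain and then along the layers, and its entries come from a fixed set of $O_\varepsilon(\log k)$ values. There are thus only $\exp(O_\varepsilon(\log^2k))$ possible centers. Hence $\mathrm{Cov}_n\le\varepsilon n$ for large $n$. ■

## References

B. Bilodeau, D. J. Foster, and D. M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. In *ICML*, 2020.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6), 2002.

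N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43, 2001.

M. Drmota, G. Shamir, and W. Szpankowski. Sequential universal modeling for non-binary sequences with constrained distributions. arXiv:2005.10320, 2020.

U. Grenander. On the theory of mortality measurement. *Scandinavian Actuarial Journal*, 1956(2), 1956.

P. D. Grünwald and N. A. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. In *ALT*, 2019.

Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 47(5), 2019.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25(6), 1997.

R. Hore, R. Wang, and A. Ramdas. Online monotone density estimation and log-optimal calibration. arXiv:2602.08927, 2026.

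Z. Jia, Y. Polyanskiy, and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823, 2025.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

W. Kotłowski, W. M. Koolen, and A. Malek. Random permutation online isotonic regression. In *NeurIPS*, 2017.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

W. L. Maxwell and J. A. Muckstadt. Establishing consistent and realistic reorder intervals in production-distribution systems. *Operations Research*, 33(6), 1985.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

M. A. Newton and A. E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B*, 56(1), 1994.

T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

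T. Roos and J. Rissanen. On sequentially normalized maximum likelihood models. In *WITMSE*, 2008.

D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9(1), 1981.

G. I. Shamir. Universal source coding for monotonic and fast decaying monotonic distributions. arXiv:0704.0838, 2007.

Y. Shtarkov. Universal sequential coding of single messages. *Problemy Peredachi Informatsii*, 23(3), 1987.

J. Spouge, H. Wan, and W. J. Wilbur. Least squares isotonic regression in two dimensions. *Journal of Optimization Theory and Applications*, 117, 2003.

E. Takimoto and M. K. Warmuth. The last-step minimax algorithm. In *ALT*, 2000.

J. Tang. Minimax regret on patterns using Kullback-Leibler divergence covering. In *COLT*, 2022.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2), 1978.

T. van Erven, W. Kotłowski, and M. K. Warmuth. Follow the leader with dropout perturbations. In *COLT*, 2014.

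Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

## Appendix A. The Grenander Estimator on a Ratio Class

**Proof of Lemma 6** The function $L_v$ is upper semicontinuous, is finite at strictly positive vectors, and tends to $-\infty$ as $|g|\to\infty$. So a maximizer exists. Two maximizers agree on the support of $v$, by strict concavity. If they differed elsewhere, their minimum would have a larger value. This proves uniqueness.

(a) For $v=0$ the maximizer is $0$. Otherwise, write $g=sP$ with $P\in\mathcal P$. Then $L_v(g)=\langle v,\log P\rangle+|v|\log s-s$, which is maximized at $s=|v|$ and $P=\hat P_v$.

(b) We use the lattice comparison argument of Topkis (1978). Since $v\le v'$ and $L_v$ is a sum over coordinates,
$$0\ge L_{v'}(g\vee G_v)-L_{v'}(g)\ge L_v(g\vee G_v)-L_v(g)=L_v(G_v)-L_v(g\wedge G_v).$$
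Uniqueness forces $g\wedge G_v=G_v$. Taking $U$ large gives $G_v\le G_{v'}$.

(c) Let $g=G_{v+u\delta_x}$ and $g'=G_{v+u\delta_y}$, and suppose that $y$ belongs to $S=\{g>g'\}$. For small $\varepsilon>0$, the vector $(g\wedge g')\vee e^{-\varepsilon}g\in\mathcal C$ is obtained from $g$ by multiplying its entries on $S$ by $e^{-\varepsilon}$. Likewise, $(g\vee g')\wedge e^\varepsilon g'\in\mathcal C$ is obtained from $g'$ by multiplying its entries on $S$ by $e^\varepsilon$. Differentiating the two objectives at $\varepsilon=0$ gives
$$g(S)\le(v+u\delta_x)(S)\le(v+u\delta_y)(S)\le g'(S).$$
This contradicts the definition of $S$.

(d) On the support of $q$, draw an arc from $x$ to $y$ whenever $(x,y)\in\mathcal E$ and $q(x)=a_{xy}q(y)$. Every $h\in H_q$ is nondecreasing along these arcs.

Let $S$ be a subset of the support which no arc leaves. Multiplying $q$ on $S$ by $1+\varepsilon$ keeps it in $\mathcal C$ for small $\varepsilon>0$. Optimality then gives $v(S)\le q(S)$. Since $|v|=|q|$, the max-flow min-cut theorem provides a transport of $v$ onto $q$ along directed paths. Let $\mu_i$ be the distribution of the destination of the mass that starts at $x_i$. Then $\sum_i\mu_i=q$ and $h(x_i)\le\langle\mu_i,h\rangle$ for all $h\in H_q$. ■
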